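# The Price of Polynomial Time in One-Bit Compressed Sensing Is π log 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy one-bit Gaussian measurements are needed to recover a signal drawn from an arbitrary prior on the sphere, with and without a limit on computation. First, we determine the sample complexity of every prior with its exact leading constant. The answer is a one-dimensional variational formula in the denoising loss of an ideal diffusion model. It also gives the exact error of posterior sampling, and it holds uniformly in the dimension with no assumption on the prior. Second, we give an algorithm that runs in linear time, apart from a bounded number of calls to a learned denoiser. For every prior, it matches the best unrestricted estimator when given $\kappa_\sigma$ times as many measurements. The constant $\kappa_\sigma$ is explicit: it equals $\pi\log 2\approx 2.18$ without noise and decreases to $1$ as the noise level $\sigma$ grows. Third, we show that $\kappa_\sigma$ is optimal at every noise level. Any smaller factor requires exponentially many calls, even to an exponentially accurate denoiser.

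## 1 Introduction

Compressed sensing uses prior knowledge of a signal to recover it from few measurements. In the one-bit version [3], each measurement is reduced to its sign:

$$
y=\operatorname{sign}(Ax^*+\xi)\in\{-1,+1\}^m. \tag{1}
$$

Here $x^*\in\mathbb S^{n-1}$, the rows $a_i$ of $A$ are independent standard Gaussian vectors, and $\xi\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma\ge0$. We take $x^*$ to be drawn from a prior $R$. In current practice, $R$ is available only through the denoiser of a diffusion model.

Ma, Wu and Liu [1] analyzed (1) for arbitrary priors in terms of the approximate covering number $\mathrm{Cov}$ of [2]. They showed that posterior sampling reaches accuracy $O(\eta)$ from about $\eta^{-2}\log\mathrm{Cov}$ measurements at low noise, and from about $\sigma^2\eta^{-4}\log\mathrm{Cov}$ at high noise. They also showed that order $\log\mathrm{Cov}$ measurements are necessary. These bounds differ by powers of $1/\eta$. Moreover, the upper bound concerns exact posterior sampling, which is cryptographically hard for general inverse problems with diffusion priors [4]. It does not cover the algorithms that are used in practice. We therefore ask: exactly how many one-bit measurements does a given prior need, and how many more does it need if the decoder must be efficient?

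### 1.1 Related works

Efficient one-bit recovery is well understood for sparse signals [6], and for star-shaped sets with a tractable projection [5, 7]. Sample complexity bounds for Lipschitz generative models appear in [8]. Tang et al. [9] apply a diffusion model to $A^\top y$, viewed as a noisy copy of the signal; the first round of our algorithm does the same. Lee, Xu and Chi [10] give a polynomial-time diffusion solver for linear measurements with a sparse prior.

Exact formulas for the mutual information and the Bayes error are known for product priors, in linear models [16] and in generalized linear models including (1) [17]. They have been extended to sublinear sparsity [18], random multilayer generators [19] and rotationally invariant matrices [20]. Each of these proofs uses the structure of its prior to show that the free energy concentrates. This concentration fails for general priors, for example for a mixture of a simple class and a complex class.

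On the algorithmic side, generalized approximate message passing [11] can be combined with black-box denoisers, in the spirit of [12]. The state evolution theorem of [13] covers Lipschitz denoisers when $m\asymp n$. Gaps between message passing and optimal inference have been computed for particular priors. For the binary perceptron, the two thresholds are about $1.49n$ and $1.25n$ [17]. For sparse superposition codes on a noiseless binary channel, their limiting ratio is $\pi\log2$ [22]. We prove that no prior has a larger gap, and that this gap binds every algorithm that accesses the prior through noisy denoiser calls.

The closest works are [1] for the question and [17] for the form of the exact answer. We borrow the following tools:

- adaptive interpolation [21] and its Hamilton–Jacobi interpretation (see [19]);
- the analysis of one measurement at a time [16];
- the I-MMSE relation and its pathwise form [23, 24], which is connected to diffusion losses in [28];
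- Gaussian conditioning [14] and incremental message passing [15].

To remove all assumptions on the prior, we reveal a label of entropy $o(m)$ that makes the free energy concentrate. This step is related to information-spectrum slicing [26].

### 1.2 Contributions

- In Section 3.1, we prove an exact formula for the information, the optimal error, the posterior sampling error and the sample complexity of every prior.
- In Section 3.2, we prove that efficient recovery costs at most a factor $\kappa_\sigma\le\pi\log2$ in measurements, for every prior. The algorithm is given in Section 4. It needs only a denoiser with small excess loss.
- In Section 3.3, we prove that $\kappa_\sigma$ cannot be lowered, for any $\sigma\ge0$.

## 2 Preliminaries

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We write $Z$ for a standard Gaussian variable, and $\varphi,\Phi$ for its density and distribution function, with $\Phi(z/0):=\mathbf 1\{z>0\}$. Shannon entropy is $H$, and binary entropy is $H_b$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with $\sigma$ fixed. **They are uniform in $n$ and $R$.**

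**Definition 1 (Sample complexity).** Let $\mathrm d_{\mathrm S}(x,x')=\frac1\pi\arccos\langle x,x'\rangle$. An estimator is a possibly randomized map from $(A,y)$ to $\mathbb S^{n-1}$, which may depend on $R$. We write $m^*(R,\eta,\delta)$ for the least $m$ at which some estimator has $\Pr(\mathrm d_{\mathrm S}(x^*,\widehat x)>\eta)\le\delta$.

**Definition 2 (Denoising profile).** Let $Y_t=tx^*+B_t$, where $B$ is an independent Brownian motion in $\mathbb R^n$. The ideal denoiser is

$$
D(Y)=\frac{\int xe^{\langle x,Y\rangle}\,dR(x)}{\int e^{\langle x,Y\rangle}\,dR(x)},
\qquad\text{so that}\qquad D(Y_t)=\mathbb E[x^*\mid Y_t].
$$

Its loss on a signal $x$ is $e_x(t)=\mathbb E\|x-D(tx+B_t)\|^2$. With $\min\varnothing=\infty$, define

$$
T_x(u)=\min\{j\in\mathbb N_0:e_x(j)\le u\},\qquad
\bar e_x(t)=\min\{1,e_x(0),e_x(1),\dots,e_x(\lfloor t\rfloor)\}.
$$

Thus $T_x(u)$ is the signal-to-noise ratio needed to denoise $x$ to squared error $u$.

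**Definition 3 (One-bit information function).** For $v\in[0,1]$, let

$$
h(v)=\mathbb EH_b\Big(\Phi\Big(\sqrt{\tfrac{1-v}{v+\sigma^2}}\,Z\Big)\Big)-\mathbb EH_b\big(\Phi(Z/\sigma)\big),
\qquad
\kappa_\sigma=\pi(1+\sigma^2)\,h(1).
$$

This is the information carried by one sign when $a^\top x^*$ is known up to a Gaussian error of variance $v$. For example, $\kappa_0=\pi\log2$ and $\kappa_1=\pi(2\log2-1)\approx1.21$.

**Definition 4 (Potential).** For $k\in\mathbb N_0$ and $v\in[0,1]$, let

$$
\Psi_x(k,v)=\frac12\int_v^1T_x(u)\,du+k\,h(v).
$$

This function is lower semicontinuous in $v$. Let $v_x(k)$ be its largest minimizer. Since $h$ is strictly increasing, $v_x(k)$ is nonincreasing in $k$. For $\eta\le1/2$, define

$$
M(R,\eta,\delta)=\min\big\{k:\ R\{x:v_x(k)>\sin^2(\pi\eta)\}\le\delta\big\}.
$$

## 3 Main results

We first determine the sample complexity without a limit on computation. We then bound the additional cost of efficient recovery from above and from below.

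### 3.1 Exact sample complexity

Given the first $k$ measurements, let $\widehat x_k$ be a posterior sample. Let $\bar x_k$ be the normalized posterior mean, chosen arbitrarily if that mean is zero.

**Theorem 3.1 (Exact information and error for every prior).** Fix $\sigma\ge0$. There is a sequence $\epsilon_m\to0$, depending only on $\sigma$, such that the following hold for every $n$ and every prior $R$ on $\mathbb S^{n-1}$.

(a) With $m$ measurements,

$$
\mathbb E\left|\log\frac{\Pr(y\mid x^*,A)}{\Pr(y\mid A)}-\min_v\Psi_{x^*}(m,v)\right|\le\epsilon_m m.
$$

(b) For all but at most $\epsilon_m m$ of the integers $k\le m$, the quantity $q=1-v_{x^*}(k)$ satisfies

$$
\mathbb E|\langle x^*,\widehat x_k\rangle-q|\le\epsilon_m,\qquad
\mathbb E|\langle x^*,\bar x_k\rangle-\sqrt q|\le\epsilon_m,\qquad
\mathbb E(\langle x^*,\widetilde x\rangle-\sqrt q)_+\le\epsilon_m.
$$

The last bound holds for every estimator $\widetilde x$ that uses the first $k$ measurements.

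**Corollary 3.2 (Exact sample complexity).** For $\sigma\ge0$ and $\varepsilon>0$, there is $C=C(\sigma,\varepsilon)$ such that, for all $n$, $R$, $\delta$ and $0\le\eta\le\frac12-\varepsilon$,

$$
\begin{aligned}
M(R,\eta+\varepsilon,\delta+\varepsilon)&\le(1+\varepsilon)\,m^*(R,\eta,\delta)+C,\\
m^*(R,\eta+\varepsilon,\delta+\varepsilon)&\le(1+\varepsilon)\,M(R,\eta,\delta)+C.
\end{aligned}
$$

**Remark 1.** The formula is evaluated signal by signal. Different parts of a prior can have different thresholds, and the sample complexity is a quantile of these thresholds. The exceptional values of $k$ in (b) allow for phase transitions. At the other values, posterior sampling has error $\frac1\pi\arccos q$, and the best possible error is $\frac1\pi\arccos\sqrt q$.

The proof trades one-bit measurements for Gaussian observations. Its first lemma describes the exchange rate $2h'$.

**Lemma 3.3 (Properties of $h$).** The function $h$ is $\frac12$-Hölder, with $h(0)=0$. On $(0,1]$, its derivative is continuous and strictly decreasing, with $h'(1)=1/(\pi(1+\sigma^2))$. Moreover,

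$$
2h'(v)=\frac1{v+\sigma^2}\,\mathbb E\frac{\varphi(U)^2}{\Phi(U)\Phi(-U)},\qquad U\sim\mathcal N\Big(0,\frac{1-v}{v+\sigma^2}\Big), \tag{2}
$$

and

$$
h(v)\le\kappa_\sigma\,v\,h'(v). \tag{3}
$$

Now fix $m$, and put $L=\log m$ and $\nu=m^{2/3}\log^2m$. Consider an observer who sees $Y_t$ and the first $k$ measurements. The log-density of the posterior relative to the prior, evaluated at $x^*$, is

$$
\ell(k,t)=-\log\int e^{\langle x-x^*,Y_t\rangle}\prod_{i\le k}\frac{\Phi(y_ia_i^\top x/\sigma)}{\Phi(y_ia_i^\top x^*/\sigma)}\,dR(x).
$$

A *label* is a countably valued function $\Lambda$ of $x^*$. When $R$ is replaced by $R(\cdot\mid\Lambda)$, we write $\ell^\Lambda(k,t)$ for this log-density, and $b(k,t)$ and $\Sigma(k,t)$ for the posterior mean and covariance. Set

$$
F(k,t)=\mathbb E[\ell^\Lambda(k,t)\mid\Lambda],\qquad
V(k,t)=\mathbb E[\|x^*-b(k,t)\|^2\mid\Lambda].
$$

Then $V\in[0,1]$ is nonincreasing in both arguments. The next lemma replaces every structural assumption on the prior.

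**Lemma 3.4 (A short label gives concentration).** There is a label with $H(\Lambda)=O(\nu)$ such that, uniformly over $k\le m$ and $t\le Lm$,

$$
\mathbb E|\ell(k,t)-F(k,t)|+\mathbb E|\ell^\Lambda(k,t)-F(k,t)|=O(\nu). \tag{4}
$$

It also satisfies

$$
\mathbb E\int_0^{Lm}|V(0,t)-\bar e_{x^*}(t)|\,dt=O(\nu). \tag{5}
$$

We use this label from now on. Given the label, the posterior typically has a nearly deterministic total variance, and a small variance in every direction.

**Lemma 3.5 (Concentration of the posterior).** Uniformly over $k\le m$, the average over $t\in[0,(L-1)m]$ of

$$
\mathbb E\big|\|x^*-b\|^2-V\big|+\mathbb E\big|1-\|b\|^2-V\big|+\mathbb E\|\Sigma\|,
$$

evaluated at $(k,t)$, is $O(m^{-1/12})$.

For such a posterior, the value of one more measurement depends only on the total variance.

**Lemma 3.6 (One measurement).** Let $\mu$ be a distribution on $\mathbb S^{n-1}$ with mean $b$ and covariance $\Sigma$. For $x\sim\mu$ and one measurement $(a,y)$ from (1),

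$$
|I(x;y\mid a)-h(1-\|b\|^2)|\le C\|\Sigma\|^{1/16},
$$

where $C$ is an absolute constant.

These lemmas give the approximate equation $F(k+1,t)-F(k,t)\approx h(2\partial_tF)$. Solving it along characteristics gives the variational formula.

**Lemma 3.7 (Variational formula).** Let $G_x(k,t)=\min_v\{\Psi_x(k,v)+tv/2\}$. Then

$$
\mathbb E\sup_{k\le m,\ t\le m}|F(k,t)-G_{x^*}(k,t)|=o(m).
$$

Finally, we remove the label by showing that $o(m)$ nats of side information rarely move the posterior mean. The proofs are in Appendix A.

### 3.2 Upper bound

A *learned denoiser* is a measurable family of possibly randomized maps $\widehat D_t:\mathbb R^n\to\mathbb R^n$. We count an evaluation of $\Phi$ or $\varphi$, and the drawing of a Gaussian variable, as one operation each.

**Theorem 3.8 (Efficient recovery within a factor $\kappa_\sigma$).** Fix $\sigma\ge0$, $\varepsilon>0$ and $0\le\eta\le\frac12-\varepsilon$. There are a constant $C=C(\sigma,\eta,\varepsilon)$ and an algorithm, using at most $C$ denoiser calls and $Cmn$ other operations, with the following property. For every $n$, $R$ and $\delta$, suppose that

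$$
m\ge(\kappa_\sigma+\varepsilon)\,m^*(R,\eta,\delta)+C
$$

and

$$
\frac1m\int_0^{Cm}\mathbb E\|\widehat D_t(Y_t)-D(Y_t)\|^2\,dt\le\frac1C. \tag{6}
$$

Then its output satisfies

$$
\Pr\big(\mathrm d_{\mathrm S}(x^*,\widehat x)>\eta+\varepsilon\big)\le\delta+\varepsilon.
$$

**Remark 2.** The integrand in (6) is the excess denoising loss on the training distribution. No Lipschitz bound is assumed, and the denoiser may behave arbitrarily on other inputs.

Condition (6) also covers prior mismatch. If $\widehat D$ is the ideal denoiser of another prior $P$, then by [25],

$$
\int_0^T\mathbb E\|\widehat D(Y_t)-D(Y_t)\|^2dt=2\,\mathrm{KL}(R_T\,\|\,P_T),
$$

where $R_T$ and $P_T$ are the laws of $Y_T$ under the two priors. By convexity of relative entropy, the right side is at most $T\,\mathcal W_2(R,P)^2$, with $\mathcal W_2$ the Euclidean Wasserstein distance. Hence $\mathcal W_2(R,P)\le1/C$ suffices. This remains true at $\sigma=0$, where the mismatch allowed in [1] vanishes.

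**Remark 3.** Let $h_0$ be the function $h$ at $\sigma=0$. Then $\kappa_\sigma/\pi$ is the slope of the chord of $h_0$ over $[\sigma^2/(1+\sigma^2),1]$. By Lemma 3.3, $\kappa_\sigma$ therefore decreases from $\pi\log2$ to $1$.

The proof combines two reductions. The first uses (3) to show that a signal which can be recovered from signs can also be denoised, at every intermediate accuracy.

**Lemma 3.9 (From one-bit recovery to denoising).**

(a) If $v_x(k)<u\le1$, then $\bar e_x(t)\le u$ for every $t\ge2\kappa_\sigma kh'(u)$.

(b) For each fixed $K$,

$$
\int_0^{Km}\mathbb E\big|\|x^*-D(Y_t)\|^2-\bar e_{x^*}(t)\big|\,dt=o(m).
$$

The second reduction is Lemma 4.1. It turns an estimate with squared error $u$ into a Gaussian observation with signal-to-noise ratio close to $2mh'(u)$. When $m>\kappa_\sigma k$, denoising this observation improves the estimate, so the iteration cannot stall before the target accuracy. The proofs are in Appendix B.

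### 3.3 Lower bound

Consider an algorithm that receives $(A,y)$ and learns about $R$ only through adaptive queries. A query $Y\in\mathbb R^n$ is answered by $D(Y)+e^{-cm}g$, with a fresh $g\sim\mathcal N(0,I_n)$. Computation between queries is unrestricted.

**Theorem 3.10 (The factor $\kappa_\sigma$ is optimal).** Fix $\sigma\ge0$ and $\varepsilon\in(0,\frac12)$. There is $c>0$ such that the following holds for all large $m$, with $n=m^2$. For every algorithm making at most $e^{cm}$ queries, there is a prior $R$ with

$$
m\ge(\kappa_\sigma-\varepsilon)\,m^*(R,0,\varepsilon)
\qquad\text{and}\qquad
\Pr\big(\mathrm d_{\mathrm S}(x^*,\widehat x)\le\tfrac12-\varepsilon\big)\le\varepsilon.
$$

Thus the algorithm does essentially no better than a random guess, although exact recovery is possible from about $m/\kappa_\sigma$ measurements. This oracle satisfies (6) for large $m$, so Theorems 3.8 and 3.10 match.

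**Remark 4.** The bounded gap is an effect of quantization. One noiseless linear measurement identifies any member of a set of $K$ points. However, the argument of Appendix C, with $\rho=1$, shows that a query-efficient algorithm needs about $2\log K$ linear measurements. No finite constant exists in that model.

The hard prior is a random code. The denoiser reveals almost nothing about the true codeword unless a query is already well correlated with it, and the measurements do not allow such a query to be formed. The proof is in Appendix C.

## 4 Algorithm

The parameters are an integer $J$, a step size $c>0$ with $Jc^2<1$, a number $\beta\in(0,\frac14)$, and $\theta\in[1-2\beta,1-\beta]$.

Set aside $J$ batches of $m'=\lfloor\beta m/J\rfloor$ measurements. In this section, $(A,y)$ denotes the remaining $N\ge(1-\beta)m$ measurements. Append $J$ independent standard Gaussian entries to every measurement vector, which amounts to appending $J$ zeros to the signal. Let $\mathbf e_1,\dots,\mathbf e_J$ be the new coordinate vectors. The denoiser reads the first $n$ coordinates, and its output is padded with zeros.

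With $\lambda_{-1}=0$, define

$$
v_l=1-lc^2,\qquad \lambda_l=2h'(v_l),\qquad d_l=\sqrt{N(\lambda_l-\lambda_{l-1})},\qquad t_l=\theta N\lambda_{l-1},
$$

$$
\psi_l(y,\omega)=\partial_\omega\log\Phi\big(y\omega/\sqrt{v_l+\sigma^2}\big).
$$

We write $U_l=\operatorname{span}(u_1,\dots,u_l)$ and $W_l=\operatorname{span}(w_0,\dots,w_l)$. The projections onto a subspace $U$ and its complement are $P_U$ and $P_U^\perp$.

**Algorithm 1 (Incremental one-bit denoising).** Set $\widehat\omega^0=0\in\mathbb R^N$ and $\widehat Y_0=0\in\mathbb R^{n+J}$. For $l=0,\dots,J-1$:

1. Compute $\widehat\psi^l=\psi_l(y,\widehat\omega^l)$ entrywise. Let $w_l$ be the normalization of $P^\perp_{W_{l-1}}\widehat\psi^l$.
2. With a fresh standard Gaussian vector $g_l$, set
$$
Z_l=P^\perp_{U_l}A^\top w_l+cd_l\sum_{i=1}^lu_i,\qquad
\widehat Y_{l+1}=\widehat Y_l+\sqrt\theta\,d_l\big(\sqrt\theta\,Z_l+\sqrt{1-\theta}\,g_l\big).
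$$
3. Let $\widetilde u$ be the normalization of $P^\perp_{U_l}\widehat D_{t_{l+1}}(\widehat Y_{l+1})$. Using the next unused batch, set
$$
\widehat c=\sqrt{\tfrac{\pi(1+\sigma^2)}2}\ \frac1{m'}\sum_{i\in\text{batch}}y_ia_i^\top\widetilde u,\qquad
u_{l+1}=\frac c{\widehat c}\,\widetilde u+\sqrt{1-c^2/\widehat c^{\,2}}\ \mathbf e_{l+1}.
$$
4. Set $\widehat\omega^{l+1}=\widehat\omega^l+cP^\perp_{W_l}Au_{l+1}+c^2\widehat\psi^l$.

Return the normalization of the first $n$ coordinates of $u_1+\dots+u_J$. If $|\widehat c|<c$, or if a vector to be normalized is zero, stop and return any unit vector.

Step 3 calibrates each new direction to have correlation $c$ with the signal, up to an error of order $m^{-1/2}$. At this precision, the law of each denoiser input is contiguous to the training law. This is why no regularity of the denoiser is needed.

**Lemma 4.1 (From denoising to one-bit recovery).** Fix $\sigma,J,c,\beta$ and $\varepsilon'>0$. There are $m_0$ and $p>0$ with the following property. Let $m\ge m_0$, and let $n$, $x\in\mathbb S^{n-1}$ and $\theta\in[1-2\beta,1-\beta]$ be arbitrary. Suppose that

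$$
\Pr\big(\|x-\widehat D_{t_l}(t_lx+B_{t_l})\|^2>v_l-c^2/2\big)\le p,\qquad l=1,\dots,J. \tag{7}
$$

Then, on the signal $x$, Algorithm 1 achieves $\langle x,\widehat x\rangle\ge c\sqrt J-\varepsilon'$ with probability at least $1-\varepsilon'$.

## 5 Conclusion

The denoising profile of a prior determines its one-bit sample complexity, including the leading constant. Given a denoiser, efficient recovery costs at most a factor $\kappa_\sigma\le\pi\log2$ more measurements, and this factor is optimal.

Our results concern fixed accuracy and noise level, and the additive constants are not explicit. The lower bound is a query lower bound for a slightly noisy denoiser, so it does not apply to algorithms that are given a description of the prior. We have not treated adversarial noise or run experiments.

## Appendix A. Exact sample complexity proofs

**Proof roadmap.** We establish the properties of $h$, construct the label, and deduce concentration of the posterior. We then derive and solve the approximate equation for $F$. Finally, we remove the side information. In the appendices, $x$ denotes the true signal.

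### A.1 Proof of Lemma 3.3

Let $f=H_b\circ\Phi$ and $g(u)=\varphi(u)^2/(\Phi(u)\Phi(-u))$. Differentiation gives $g=-f''-uf'$. Put $s=(1-v)/(v+\sigma^2)$ and $U=\sqrt sZ$. By Gaussian integration by parts,

$$
\mathbb Eg(U)=-(1+s)\,\mathbb Ef''(U),\qquad \frac{d}{ds}\mathbb Ef(U)=\frac12\mathbb Ef''(U).
$$

Since $ds/dv=-(1+s)/(v+\sigma^2)$, this proves (2).

Owen's identity [27], which can be checked by differentiating in $u$, states that

$$
\Phi(u)\Phi(-u)=\frac1\pi e^{-u^2/2}\mathcal L(u^2/2),\qquad \mathcal L(z)=\int_0^1\frac{e^{-zw^2}}{1+w^2}\,dw.
$$

Substituting it in (2) and absorbing $e^{-U^2/2}$ into the Gaussian density gives

$$
h'(v)=\frac{Q\big((1-v)/(1+\sigma^2)\big)}{4\sqrt{(v+\sigma^2)(1+\sigma^2)}},\qquad Q(q)=\mathbb E\frac1{\mathcal L(qZ^2/2)}. \tag{8}
$$

**Claim.** The function $1/\mathcal L$ is concave on $[0,\infty)$.

Under $\mathbb E_z$, let $w$ have density $p(w)\propto e^{-zw^2}/(1+w^2)$ on $[0,1]$, and let $r=w^2$. Since

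$$
(1/\mathcal L)''=\big(2(\mathbb E_zr)^2-\mathbb E_zr^2\big)/\mathcal L,
$$

we must show that $\mathbb E_zr^2\ge2(\mathbb E_zr)^2$. This holds at $z=0$, because

$$
\mathbb E_0r=\tfrac4\pi-1<0.274,\qquad \mathbb E_0r^2=1-\tfrac8{3\pi}>0.151>2(0.274)^2.
$$

For general $z$, we have $0\le-p'/p\le2w(z+1)$. Integrating by parts against $w(1-w^2)$ and $w^3(1-w^2)$ gives, respectively,

$$
\mathbb E_zr\ge\frac1{5+2z},\qquad \mathbb E_zr^2\le\frac35\,\mathbb E_zr.
$$

The second bound implies $0\le-\partial_z\log\mathbb E_zr\le3/5$. Hence $\tau=\mathbb E_0r/\mathbb E_zr$ satisfies

$$
1\le\tau\le\min\{e^{3z/5},\ 0.274(5+2z)\}\le1+z.
$$

For the last step, use the first term when $z\le1$ and the second when $z\ge1$.

Let $f_z$ be the density of $\tau r$ under $\mathbb E_z$. It has the same mean as $f_0$. On $(0,1)$, the ratio $f_z/f_0$ is proportional to $e^{-zr/\tau}(1+r)/(\tau+r)$. Its logarithmic derivative is at most $(\tau-1-z)/\tau\le0$. Also, $f_0=0$ on $(1,\infty)$. So there is $r_1\in[0,1]$ with

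$$
(f_z(r)-f_0(r))(r-r_1)(r-1)\ge0\qquad\text{for all }r>0.
$$

Integrating gives $\tau^2\mathbb E_zr^2\ge\mathbb E_0r^2\ge2\tau^2(\mathbb E_zr)^2$. This proves the claim.

It follows that $Q$ is finite, increasing and concave, with $Q(0)=4/\pi$. Dominated convergence gives $h(0+)=h(0)=0$. Formula (8) now yields every assertion except (3).

By (8),

$$
-\frac{vh''(v)}{h'(v)}=\frac v{2(v+\sigma^2)}+\frac v{1+\sigma^2}\,\frac{Q'}{Q}\Big(\frac{1-v}{1+\sigma^2}\Big).
$$

This is nondecreasing in $v$, since $Q'/Q$ is nonnegative and nonincreasing. Therefore $h'(\alpha v)/h'(v)$ is nondecreasing in $v$ for each $\alpha\in(0,1)$, and

$$
\frac{h(v)}{vh'(v)}=\int_0^1\frac{h'(\alpha v)}{h'(v)}\,d\alpha\le\frac{h(1)}{h'(1)}=\kappa_\sigma.\qquad\square
$$

### A.2 Proof of Lemma 3.4

**Increments.** The endpoint $Y_t$ is sufficient for the path up to time $t$. Hence $b(k,t)$ is a martingale in $t$ for the observer. Applying Itô's formula to the definition of $\ell^\Lambda$, and using that the prior is supported on the sphere, gives

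$$
d\ell^\Lambda(k,t)=\langle x-b(k,t),dB_t\rangle+\tfrac12\|x-b(k,t)\|^2dt. \tag{9}
$$

In particular, $\partial_tF=V/2$. The same identity holds for $\ell$, with the unlabeled posterior mean.

Removing measurement $i$ changes $\ell$ by

$$
\log\Pr(y_i\mid x,a_i)-\log\Pr(y_i\mid a_i,\text{the other observations}).
$$

Each term is the log-probability of the realized value of a binary variable. Its second moment is therefore at most $2\max_{p\le1}p\log^2p<2$. Together with (9), this gives

$$
\mathbb E|\ell(k,t)-\ell(k',t')|=O(1+|k-k'|+|t-t'|). \tag{10}
$$

Given $x$, the variable $\ell(k,t)$ is a function of the independent variables $(a_i,\xi_i)_{i\le k}$ and $B_t$. Its gradient in $B_t$ has norm at most $2$. The Efron–Stein and Gaussian Poincaré inequalities yield

$$
\mathbb E\operatorname{Var}(\ell(k,t)\mid x)=O(k+t). \tag{11}
$$

**The label.** Let $d=\lceil m^{2/3}\rceil$. The label records:

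- $\lfloor\mathbb E[\ell(k,t)\mid x]\rfloor$, for all multiples $k\le m$ and $t\le Lm$ of $d$;
- for each multiple $t\le Lm$ of $d$, the first minimizer $j_t$ of $e_x$ on $\{0,\dots,t\}$, together with $\lfloor m\,e_x(j_t)\rfloor$.

The quantity $\mathbb E[\ell(k,t)\mid x]$ is a relative entropy, so it is nonnegative. Its mean is at most $k+t$. Thus each of the $O(Lm^{2/3})$ entries is a nonnegative integer with mean $O(Lm)$, and so has entropy $O(\log m)$. Hence $H(\Lambda)=O(\nu)$.

**Proof of (4).** By (10) and (11), each $\ell(k,t)$ is within $O(\nu)$ in $L^1$ of a function of $\Lambda$. The difference $\ell-\ell^\Lambda$ is the log-ratio of the posterior and prior probabilities of the realized label. Its $L^1$ norm is therefore at most $2H(\Lambda)$. So $\ell^\Lambda$ is within $O(\nu)$ of the same function of $\Lambda$, and so is its conditional expectation $F$.

**Proof of (5).** At a grid time $t$, an observer who knows $\Lambda$ may use the estimate $D(Y_{j_t})$ or the estimate $0$. Thus $V(0,t)\le\bar e_x(t)+1/m$. By monotonicity, the function

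$$
\widetilde e(t)=\bar e_x(d\lfloor t/d\rfloor)+1/m
$$

dominates both $V(0,t)$ and $\bar e_x(t)$ on $[0,Lm]$. Moreover, $\int_0^{Lm}(\widetilde e-\bar e_x)\le d+L$.

On the other hand, $\bar e_x(t)\le e_x(\lfloor t\rfloor)$, and $\mathbb Ee_x(t)$ is nonincreasing and at most $1$. By (9) and (4),

$$
\mathbb E\int_0^{Lm}\bar e_x\le1+2\,\mathbb E\ell(0,Lm)=\mathbb E\int_0^{Lm}V(0,t)\,dt+O(\nu).
$$

Hence $\mathbb E\int_0^{Lm}(\widetilde e-V(0,\cdot))=O(\nu)$ as well. The triangle inequality gives (5). $\square$

### A.3 Proof of Lemma 3.5

Let $s=m^{5/6}$ and $\Delta(t)=\mathbb E[V(k,t)-V(k,t+s)]$. Then $\int_0^\infty\Delta\le s$, so the average of $\sqrt\Delta$ over $[0,(L-1)m]$ is $O(m^{-1/12})$.

Consider $X=\frac2s\big(\ell^\Lambda(k,t+s)-\ell^\Lambda(k,t)\big)$. By (4) and $\partial_tF=V/2$,

$$
\mathbb E|X-V(k,t)|\le\Delta(t)+O(\nu/s).
$$

For $u\in[t,t+s]$, the martingale property gives $\mathbb E\|b(k,u)-b(k,t)\|^2\le\Delta(t)$. By (9) and the Itô isometry,

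$$
\mathbb E\big|X-\|x-b(k,t)\|^2\big|\le4\sqrt{\Delta(t)}+2/\sqrt s.
$$

These two bounds control the first term of the lemma. The second term is at most the first, because $1-\|b\|^2$ is the conditional expectation of $\|x-b\|^2$ given the label and the observations.

For the third term, consider the further observation $Y_{t+1}-Y_t$, which is $x$ plus standard Gaussian noise. The best affine update based on it lowers the conditional squared error by

$$
\operatorname{tr}\big(\Sigma^2(I+\Sigma)^{-1}\big)\ge\|\Sigma\|^2/2.
$$

Thus $\mathbb E\|\Sigma(k,t)\|^2\le2\Delta(t)$. $\square$

### A.4 Proof of Lemma 3.6

For $\|u\|\le1$, define $p_u(a)=\Phi\big(a^\top u/\sqrt{1+\sigma^2-\|u\|^2}\big)$, and let $p_\mu=\int p_x\,d\mu(x)$. Then

$$
I(x;y\mid a)-h(1-\|b\|^2)=\mathbb E_a[H_b(p_\mu)-H_b(p_b)].
$$

The Gaussian orthant formula gives $\mathbb E_a[p_up_{u'}]=K(\langle u,u'\rangle)$, where

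$$
K(z)=\frac14+\frac1{2\pi}\arcsin\frac z{1+\sigma^2}.
$$

For independent $x,x'\sim\mu$, it follows that

$$
\mathbb E_a(p_\mu-p_b)^2=\mathbb EK(\langle x,x'\rangle)-2\,\mathbb EK(\langle x,b\rangle)+K(\|b\|^2).
$$

Both $\langle x,x'\rangle$ and $\langle x,b\rangle$ are within $2\|\Sigma\|^{1/2}$ of $\|b\|^2$ in $L^2$. Since $K$ is $\frac12$-Hölder, the display is $O(\|\Sigma\|^{1/4})$. Since $H_b$ is also $\frac12$-Hölder, Jensen's inequality completes the proof. $\square$

### A.5 Proof of Lemma 3.7

Define

$$
\mathrm{err}(i,u)=|F(i+1,u)-F(i,u)-h(V(i,u))|+L\,[V(i,u)-V(i,u+L)],
$$

$$
\mathcal E=\sum_{i<m}\int_0^{(L-1)m}\mathrm{err}(i,u)\,du.
$$

By the chain rule, $F(i+1,u)-F(i,u)$ is the expected information of one measurement under the current posterior. Lemmas 3.5 and 3.6, the Hölder continuity of $h$, and Jensen's inequality show that the first term of $\mathrm{err}$ has expected integral $O(Lm^{1-1/192})$. The second term has integral at most $L^2$. Hence $\mathbb E\mathcal E=o(m^2)$.

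Since $T_x$ is nonincreasing,

$$
G_x(0,t)=\frac12\int_0^1\min\{T_x(u),t\}\,du=\frac12\int_0^t\bar e_x(u)\,du.
$$

By (5), the variable $\mathcal E_0=\sup_{t\le Lm}|F(0,t)-G_x(0,t)|$ therefore has mean $o(m)$.

Put $\lambda(v)=2h'(\max\{v,1/L\})$. This function is nonincreasing. By concavity, it is at most $2Lh(1/L)$, which is at most $L-3$ for large $m$. Concavity also gives

$$
h(w)\le h(v)+\tfrac12\lambda(v)(w-v)+h(1/L)\qquad\text{for all }v,w\in[0,1]. \tag{12}
$$

**A sum rule.** Fix $x$, and hence $\Lambda$, and fix $k\le m$. Given $t\le2m$ and $\lambda_0,\dots,\lambda_{k-1}\in[0,L-3]$, set

$$
t_k=t,\qquad t_i=t_{i+1}+\lambda_i,\qquad v_i=V(i,t_{i+1}).
$$

The increment $F(i+1,t_{i+1})-F(i,t_i)$ is within $\mathrm{err}(i,t_{i+1})$ of $h(v_i)-\lambda_iv_i/2$. Sum over $i<k$, and replace $F(0,t_0)$ by $G_x(0,t_0)$. We find that $F(k,t)$ is within $\mathcal E_0+\sum_{i<k}\mathrm{err}(i,t_{i+1})$ of

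$$
\min_w\Big\{\Psi_x(0,w)+\frac{tw}2+\sum_{i<k}\Big[h(v_i)+\frac{\lambda_i}2(w-v_i)\Big]\Big\}. \tag{13}
$$

**Two choices of path.** First, fix $w$ and take $\lambda_i=\lambda(w)$ for all $i$. By (12), the quantity (13) is at most $\Psi_x(k,w)+tw/2+mh(1/L)$.

Second, take $\lambda_i=\lambda(v_i)$, recursively from $i=k-1$ down to $0$. By (12), the quantity (13) is at least $G_x(k,t)-mh(1/L)$.

For both choices, $t_{i+1}-t$ is a nondecreasing function of $t$. For the second choice this follows by induction, since $V(i,\cdot)$ and $\lambda$ are both nonincreasing. The map $t\mapsto t_{i+1}$ therefore does not contract lengths, and

$$
\int_0^{2m}\sum_{i<k}\mathrm{err}(i,t_{i+1})\,dt\le\mathcal E.
$$

So, for either choice, every interval of length $\gamma m$ in $[0,2m]$ contains a starting point whose total error is at most $\mathcal E/(\gamma m)$. The functions $F(k,\cdot)$ and $G_x(k,\cdot)$ are $\frac12$-Lipschitz. Hence, for every $\gamma\in(0,1]$,

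$$
\mathcal D:=\sup_{k\le m,\ t\le m}|F(k,t)-G_x(k,t)|\le\mathcal E_0+\frac{\mathcal E}{\gamma m}+\gamma m+mh(1/L).
$$

Take expectations, and let $\gamma\to0$ sufficiently slowly. $\square$

### A.6 Proof of Theorem 3.1

Part (a) follows from (4) and Lemma 3.7 at $(k,t)=(m,0)$.

For (b), let $\gamma=\gamma_m\to0$ sufficiently slowly, at a rate independent of $n$ and $R$. Below, "on average" refers to $k$ uniform on $\{0,\dots,m\}$ and $t$ uniform on $[0,\gamma m]$.

**Identifying the variance.** Let $r=\lceil\sqrt\gamma\,m\rceil$, and suppose that $r\le k\le m-r$ and $t\le\gamma m$. Put

$$
\mathcal E'(t)=2\mathcal D+\gamma m+\sum_{i<m}\mathrm{err}(i,t).
$$

By monotonicity of $V$,

$$
rh(V(k,t))\ge\sum_{i=k}^{k+r-1}h(V(i,t))\ge G_x(k+r,0)-G_x(k,0)-\mathcal E'(t)\ge rh(v_x(k+r))-\mathcal E'(t).
$$

The last step uses $G_x(k,0)\le\Psi_x(k,v_x(k+r))$. In the same way,

$$
rh(V(k,t))\le rh(v_x(k-r))+\mathcal E'(t).
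$$

Therefore

$$
|h(V(k,t))-h(v_x(k))|\le h(v_x(k-r))-h(v_x(k+r))+\mathcal E'(t)/r.
$$

The first difference on the right telescopes in $k$, and its sum is at most $2r=o(m)$. The average of $\mathbb E\mathcal E'(t)/r$ is at most

$$
\frac1r\Big(2\,\mathbb E\mathcal D+\gamma m+\frac{\mathbb E\mathcal E}{\gamma m}\Big)=o(1).
$$

Only $2r$ values of $k$ were excluded, and $h'\ge h'(1)>0$. Combining these facts with Lemma 3.5 gives

$$
\mathbb E\big|\|b(k,t)\|^2-(1-v_x(k))\big|+\mathbb E\|\Sigma(k,t)\|=o(1)\quad\text{on average}. \tag{14}
$$

**Removing the side information.** Let $\mu_k$ be the posterior given only the first $k$ measurements, and let $\bar b_k$ be its mean. Let $\mu_k'$ be the posterior when $S=(\Lambda,Y_t)$ is also given. In the notation of Appendix A.4,

$$
\mathbb E_a[a\,p_x(a)]=x/\sqrt{2\pi(1+\sigma^2)}.
$$

Pinsker's inequality, followed by Bessel's inequality for the coordinates of $a$, gives

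$$
I(S;y_{k+1}\mid A,y_1,\dots,y_k)\ge2\,\mathbb E(p_{\mu_k'}-p_{\mu_k})^2\ge\frac{\mathbb E\|b(k,t)-\bar b_k\|^2}{\pi(1+\sigma^2)}.
$$

By the chain rule and data processing, the left sides sum over $k$ to at most $I(S;x)\le H(\Lambda)+t/2=o(m)$. Hence

$$
\mathbb E\|b(k,t)-\bar b_k\|^2=o(1)\quad\text{on average}. \tag{15}
$$

**Conclusion.** Let $u$, with $\|u\|\le1$, be computed from the first $k$ measurements and independent randomness. Given those measurements and $S$, it is independent of $x$. So, for every $t$,

$$
\mathbb E|\langle x-\bar b_k,u\rangle|\le\sqrt{\mathbb E\|\Sigma(k,t)\|}+\mathbb E\|b(k,t)-\bar b_k\|.
$$

By (14), (15) and Markov's inequality, all but $o(m)$ values of $k$ satisfy

$$
\sup_u\mathbb E|\langle x-\bar b_k,u\rangle|=o(1),\qquad \mathbb E\big|\|\bar b_k\|^2-q\big|=o(1).
$$

Since $\langle\bar b_k,u\rangle\le\|\bar b_k\|$, with equality at $u=\bar x_k$, the second and third claims of (b) follow. For the first claim, write

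$$
\langle x,\widehat x_k\rangle-\|\bar b_k\|^2=\langle x-\bar b_k,\widehat x_k\rangle+\langle\widehat x_k-\bar b_k,\bar b_k\rangle.
$$

The last term has the same law as $\langle x-\bar b_k,\bar b_k\rangle$. Both terms are thus $o(1)$ in $L^1$. $\square$

### A.7 Proof of Corollary 3.2

Let $k_0\in\mathbb N_0$ and $m=\lfloor(1+\varepsilon)k_0\rfloor+C$. For large $C$, the interval $[k_0,m]$ has length at least $\varepsilon m/2$. It therefore contains an integer $k$ at which Theorem 3.1(b) holds.

Note that $\cos\pi\eta-\cos\pi(\eta+\varepsilon)\ge1-\cos\pi\varepsilon$. By Markov's inequality, for large $C$, each deviation in Theorem 3.1(b) exceeds $1-\cos\pi\varepsilon$ with probability at most $\varepsilon$.

Take $k_0=m^*(R,\eta,\delta)$. Some estimator using the first $k$ measurements has correlation at least $\cos\pi\eta$ with probability at least $1-\delta$. Hence $\sqrt q\ge\cos\pi(\eta+\varepsilon)$ with probability at least $1-\delta-\varepsilon$. This is the first inequality.

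Take instead $k_0=M(R,\eta,\delta)$. Then $\sqrt q\ge\cos\pi\eta$ with probability at least $1-\delta$, and the estimator $\bar x_k$ gives the second inequality. If $k_0$ is infinite, the corresponding inequality is trivial. $\square$

## Appendix B. Upper bound proofs

### B.1 Proof of Lemma 3.9

(a) Let $w=v_x(k)<u$. We use, in order, monotonicity of $T_x$, minimality of $w$, concavity of $h$, and (3):

$$
\frac{u-w}2\,T_x(u)\le\frac12\int_w^uT_x\le k\,(h(u)-h(w))\le k(u-w)\frac{h(u)}u\le k(u-w)\,\kappa_\sigma h'(u).
$$

Thus $T_x(u)\le2\kappa_\sigma kh'(u)$, as required.

(b) By orthogonality of conditional expectations, (9) and (4),

$$
\int_0^{Km}\mathbb E\|b(0,t)-D(Y_t)\|^2dt=2\,\mathbb E[\ell(0,Km)-\ell^\Lambda(0,Km)]=O(\nu).
$$

Combine this with Lemma 3.5 at $k=0$ and with (5). $\square$

### B.2 Proof of Lemma 4.1

It suffices to consider an arbitrary sequence of instances with $m\to\infty$, along which the probabilities in (7) tend to zero, and to show that $\langle x,\widehat x\rangle\ge c\sqrt J-o_P(1)$. For vectors, $O_P$ refers to the Euclidean norm. The induction below also shows that the algorithm stops early with probability tending to zero.

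**Step 1: Gaussian conditioning.** Reveal $z=Ax$ and $\xi$ first. Then reveal $A^\top w_0,Au_1,A^\top w_1,Au_2,\dots$ in order. Each query vector is determined by earlier answers and independent randomness.

Suppose that the right queries so far span $S$ and the left queries span $W$. Since orthogonal Gaussian projections are independent, induction shows that $P_W^\perp AP_S^\perp$ is conditionally a standard Gaussian matrix on that block (this is the method of [14]).

Let $S_l=\operatorname{span}(x,U_l)$, and let $u'_{l+1}$ be the normalization of $P^\perp_{S_l}u_{l+1}$. Conditionally on the past,

$$
P^\perp_{S_l}A^\top w_l\sim\mathcal N(0,P^\perp_{S_l}),\qquad P^\perp_{W_l}Au'_{l+1}\sim\mathcal N(0,P^\perp_{W_l}). \tag{16}
$$

Complete the second vector to a standard Gaussian vector $\Gamma_{l+1}\in\mathbb R^N$ by adding an independent Gaussian component in $W_l$. If $u'_{l+1}$ is undefined, let $\Gamma_{l+1}$ be entirely fresh. Then $z,\xi,\Gamma_1,\dots,\Gamma_J$ are independent.

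**Step 2: An ideal process.** Set $\omega^0=0$, $\psi^{-1}=0$, and

$$
\omega^{l+1}=\omega^l+\frac{c^2}{v_l}(z-\omega^l)+c\sqrt{\frac{v_{l+1}}{v_l}}\,\Gamma_{l+1},\qquad \psi^l=\psi_l(y,\omega^l).
$$

This is the Brownian bridge recursion. So the $N$ rows of $(\omega^1,\dots,\omega^J,z)$ are independent Brownian motions, observed at times $c^2,\dots,Jc^2,1$.

Consider one row, and let $\mathcal G_l$ be generated by $y,\omega^1,\dots,\omega^l$. Given $\mathcal G_l$, the variable $z-\omega^l+\xi$ is a truncated Gaussian with mean $(v_l+\sigma^2)\psi^l$. Regressing the Brownian increments on it gives

$$
\mathbb E[z-\omega^l\mid\mathcal G_l]=v_l\psi^l,\qquad \mathbb E[\omega^{l+1}-\omega^l\mid\mathcal G_l]=c^2\psi^l.
$$

These identities imply that $(\psi^l)_{l\ge0}$ is a martingale. By (2), its second moment is $\lambda_l$. Summing over the rows, we obtain for $i\le l$:

$$
\begin{aligned}
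\langle\psi^i,\psi^l\rangle&=N\lambda_i+O_P(\sqrt N),\\
\langle\psi^i,z-\omega^l\rangle&=Nv_l\lambda_i+O_P(\sqrt N),\\
\langle\psi^i,\omega^{l+1}-\omega^l-c^2\psi^l\rangle&=O_P(\sqrt N).
\end{aligned} \tag{17}
$$

**Step 3: The induction hypothesis.** We show that, at the start of round $l$,

$$
\langle x,u_i\rangle=c+O_P(N^{-1/2}),\qquad \widehat\omega^i=\omega^i+O_P(1),\qquad 1\le i\le l. \tag{18}
$$

This is vacuous for $l=0$. Assume it for some $l<J$.

The function $\psi_i(y,\cdot)$ is Lipschitz, since $|(\log\Phi)''|\le1$. Hence $\widehat\psi^i=\psi^i+O_P(1)$ for $i\le l$. The numbers $\lambda_i$ are strictly increasing, so $d_i\asymp\sqrt N$. The first line of (17) and the Gram–Schmidt formula give

$$
w_i=(\psi^i-\psi^{i-1})/d_i+O_P(N^{-1/2}),\qquad i\le l. \tag{19}
$$

Let $r_l=P^\perp_{U_l}x$, so that $\|r_l\|^2=v_l+O_P(N^{-1/2})$. For $1\le i\le l$, step 4 of the algorithm gives

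$$
cP^\perp_{W_{l-1}}Au_i=P^\perp_{W_{l-1}}(\widehat\omega^i-\widehat\omega^{i-1}),
$$

and this vector is $O_P(\sqrt N)$. Expanding $r_l=x-\sum_{i\le l}\langle x,u_i\rangle u_i$ and using (18), we get

$$
P^\perp_{W_{l-1}}Ar_l=P^\perp_{W_{l-1}}(z-\omega^l)+O_P(1). \tag{20}
$$

**Step 4: The denoiser input.** By (17), (19) and (20), we have $\langle Ar_l,w_l\rangle=v_ld_l+O_P(1)$. Since $S_l$ is the orthogonal sum of $U_l$ and the line through $r_l$,

$$
Z_l=P^\perp_{S_l}A^\top w_l+\frac{\langle Ar_l,w_l\rangle}{\|r_l\|^2}\,r_l+cd_l\sum_{i=1}^lu_i
=P^\perp_{S_l}A^\top w_l+d_lx+\zeta_l.
$$

Here $\zeta_l\in S_l$ is determined before $A^\top w_l$ is revealed, and $\zeta_l=O_P(1)$. By (16), conditionally on the past,

$$
\sqrt\theta\,Z_l+\sqrt{1-\theta}\,g_l\sim\mathcal N\big(\sqrt\theta(d_lx+\zeta_l),\ I-\theta P_{S_l}\big).
$$

Completing the square shows that the density of this law relative to $\mathcal N(\sqrt\theta d_lx,I)$ is at most

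$$
(1-\theta)^{-\dim(S_l)/2}e^{\|\zeta_l\|^2/2}\le\beta^{-J/2}e^{\|\zeta_l\|^2/2}.
$$

Let $\mathcal B_K$ be the event that $\widehat Y_{l+1}$ is computed and $\max_{i\le l}\|\zeta_i\|\le K$. Since $t_{i+1}-t_i=\theta d_i^2$, successive conditioning gives, for every measurable $f\ge0$,

$$
\mathbb E[f(\widehat Y_{l+1});\mathcal B_K]\le\big(\beta^{-J/2}e^{K^2/2}\big)^J\ \mathbb Ef(t_{l+1}x+B_{t_{l+1}}).
$$

Take $f$ to be the failure probability of the denoiser on a given input. Let $m\to\infty$, and then $K\to\infty$. By (7), with probability tending to one,

$$
\|x-\widehat D_{t_{l+1}}(\widehat Y_{l+1})\|^2\le v_{l+1}-c^2/2.
$$

**Step 5: Closing the induction.** Apply $P^\perp_{U_l}$ in the last inequality. It shows that the squared distance from $r_l$ to the line through $\widetilde u$ is at most $v_{l+1}-c^2/2$. In particular $\widetilde u$ is well defined, and

$$
\langle x,\widetilde u\rangle^2=\langle r_l,\widetilde u\rangle^2\ge\tfrac32c^2-o_P(1).
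$$

The new batch is independent of $\widetilde u$, and $\mathbb E[y_ia_i]=\sqrt{2/(\pi(1+\sigma^2))}\,x$. So $\widehat c=\langle x,\widetilde u\rangle+O_P(N^{-1/2})$. With probability tending to one, $u_{l+1}$ is therefore a unit vector orthogonal to $U_l$, and $\langle x,u_{l+1}\rangle=c+O_P(N^{-1/2})$. It follows that

$$
u_{l+1}=\Big(\frac c{v_l}+O_P(N^{-1/2})\Big)r_l+\Big(\sqrt{\frac{v_{l+1}}{v_l}}+O_P(N^{-1/2})\Big)u'_{l+1}.
$$

By (20) and the definition of $\Gamma_{l+1}$,

$$
cP^\perp_{W_l}Au_{l+1}=P^\perp_{W_l}(\omega^{l+1}-\omega^l)+O_P(1).
$$

By (19), the third line of (17), and the fact that $\widehat\psi^l\in W_l$,

$$
c^2\widehat\psi^l=P_{W_l}(\omega^{l+1}-\omega^l)+O_P(1).
$$

Adding these two equations gives $\widehat\omega^{l+1}=\omega^{l+1}+O_P(1)$. This completes the induction.

Finally, $u_1+\dots+u_J$ has norm $\sqrt J$ and inner product $Jc+o_P(1)$ with $x$. Deleting the padded coordinates preserves the inner product and does not increase the norm. $\square$

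### B.3 Proof of Theorem 3.8

Choose $\beta\in(0,\varepsilon/4]$ such that $\kappa_\sigma(1+\beta)^2\le(1-3\beta)(\kappa_\sigma+\varepsilon)$. Put

$$
v_-=\sin^2\pi(\eta+\varepsilon/4),\qquad v_+=\sin^2\pi(\eta+\varepsilon/2).
$$

Choose $J$ so large that $c^2=(1-v_+)/J$ satisfies

$$
v_+-2c^2>v_-,\qquad h'(v-2c^2)\le(1+\beta)h'(v)\quad\text{for all }v\in[v_+,1].
$$

Run Algorithm 1 with these parameters, drawing $\theta$ uniformly from $[1-2\beta,1-\beta]$. It makes $J$ denoiser calls and $O(mn)$ other operations.

By Corollary 3.2, there is an integer $k\le(1+\beta)m^*(R,\eta,\delta)+C(\sigma,\beta)$ such that the set $\mathcal S=\{x:v_x(k)\le v_-\}$ has $R(\mathcal S)\ge1-\delta-\beta$. If $C$ is large, then

$$
\theta N\ge(1-3\beta)m\ge(1+\beta)\kappa_\sigma k.
$$

Consequently, for $1\le l\le J$,

$$
t_l=2\theta Nh'(v_{l-1})\ge2\kappa_\sigma k\,h'(v_l-c^2).
$$

Lemma 3.9(a) now gives $\bar e_x(t_l)\le v_l-c^2$ for every $x\in\mathcal S$. For such $x$, the failure event in (7) implies that

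$$
\big|\|x-D(Y_{t_l})\|^2-\bar e_x(t_l)\big|>c^2/4
\qquad\text{or}\qquad
\|\widehat D_{t_l}(Y_{t_l})-D(Y_{t_l})\|>c^2/20.
$$

The time $t_l$ is uniform on an interval of length $\Omega(m)$ inside $[0,2h'(v_+)m]$. By Lemma 3.9(b), condition (6) and Markov's inequality, the probabilities of both events tend to zero as $C\to\infty$. The convergence is uniform over all instances, because $m\ge C$.

Take

$$
\varepsilon'=\min\{\varepsilon/4,\ \cos\pi(\eta+\varepsilon/2)-\cos\pi(\eta+\varepsilon)\}
$$

in Lemma 4.1. For large $C$, another application of Markov's inequality shows that the pairs $(x,\theta)$ with $x\in\mathcal S$ that violate (7) have probability at most $\varepsilon/4$. Since $c\sqrt J=\cos\pi(\eta+\varepsilon/2)$, Lemma 4.1 gives

$$
\Pr(\mathrm d_{\mathrm S}(x,\widehat x)>\eta+\varepsilon)\le\delta+\beta+\varepsilon/4+\varepsilon'\le\delta+\varepsilon.\qquad\square
$$

## Appendix C. Lower bound proofs

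### C.1 Proof of Theorem 3.10

Choose $\beta\in(0,1)$ with $\kappa_\sigma/(1+2\beta)\ge\kappa_\sigma-\varepsilon$. Set

$$
\rho^2=\frac2{\pi(1+\sigma^2)},\qquad K=\big\lceil e^{(1+\beta)\rho^2m/2}\big\rceil,\qquad \vartheta=\rho\sqrt{(1+\beta/2)m}.
$$

Let $R$ be uniform on $K$ independent uniform points $x_1,\dots,x_K\in\mathbb S^{n-1}$. Probabilities below include the draw of these points. By symmetry, we may take the signal to be $x=x_1$.

**Step 1: Comparison with a Gaussian vector.** Suppose that $A$ has $k\le3m$ rows, and let $\mathsf M=AA^\top/n$. With probability $1-o(1)$, we have $\|\mathsf M-I\|\le m^{-1/4}$. Call such a matrix $A$ *regular*.

For a uniform point $x'$, the density of $Ax'$ given $A$ is

$$
(\det\mathsf M)^{-1/2}\,\frac{\Gamma(n/2)}{(\pi n)^{k/2}\,\Gamma((n-k)/2)}\,\Big(1-\frac{w^\top\mathsf M^{-1}w}n\Big)_+^{(n-k-2)/2},
$$

where $\Gamma$ is Euler's function. The middle factor is at most $(2\pi)^{-k/2}$. Using $1-s\le e^{-s}$, we obtain the following bound for regular $A$:

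$$
\text{on }\{\|w\|^2\le2k\},\text{ this density is at most }e^{o(m)}\text{ times the }\mathcal N(0,I_k)\text{ density}. \tag{21}
$$

**Step 2: Unrestricted recovery.** Use $k=\lfloor(1+2\beta)m/\kappa_\sigma\rfloor$ measurements, so that $kh(1)=(1+2\beta)\rho^2m/2-O(1)$. Accept $x_j$ if

$$
\|Ax_j\|^2\le2k\qquad\text{and}\qquad \prod_{i\le k}2\Phi(y_ia_i^\top x_j/\sigma)\ge e^{(1+3\beta/2)\rho^2m/2}.
$$

For the true point, the logarithms of the factors are i.i.d. with mean $h(1)$. It is therefore accepted with probability $1-o(1)$.

Any other point is independent of $(A,y)$. If $Ax_j$ is replaced by a standard Gaussian vector, the product has mean $1$. By (21) and Markov's inequality, for regular $A$, some other point is accepted with probability at most

$$
Ke^{-(1+3\beta/2)\rho^2m/2+o(m)}=o(1).
$$

Hence, with probability $1-o(1)$ over $R$, we have $m^*(R,0,\varepsilon)\le k\le m/(\kappa_\sigma-\varepsilon)$.

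**Step 3: Most queries do not reveal the signal.** From now on, $A$ has $m$ rows. For a fixed unit vector $u$, the density of $\sqrt n\langle u,x_j\rangle$ is proportional to $(1-w^2/n)_+^{(n-3)/2}$. Since $\vartheta^2=o(n)$,

$$
\Pr(\sqrt n\langle u,x_j\rangle\ge\vartheta+1)\ge e^{-\vartheta^2/2-o(m)}.
$$

The expected number of indices $j\ge2$ with this property is thus at least $e^{\beta\rho^2m/4-o(m)}$. Apply the Chernoff bound at each point of an $n^{-1/2}$-net of the sphere, of size at most $(3\sqrt n)^n$. Put $c_1=\beta\rho^2/5$. With probability $1-o(1)$, simultaneously for all unit vectors $u$,

$$
\#\{j\ge2:\sqrt n\langle u,x_j\rangle\ge\vartheta\}\ge e^{c_1m}. \tag{22}
$$

Call $Y$ a *hit* if $\sqrt n\langle Y,x\rangle>\vartheta\|Y\|$. Let $D'$ be the ideal denoiser of the uniform prior on $x_2,\dots,x_K$. If (22) holds and $Y$ is not a hit, then the weight of $x$ in $D(Y)$ is at most $e^{-c_1m}$. So $\|D(Y)-D'(Y)\|\le2e^{-c_1m}$. The corresponding noisy answers are within $e^{(c-c_1)m}$ in total variation.

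**Step 4: Hits are unlikely.** Run the algorithm with $D'$ in place of $D$, and count its output as one more query. Fix a regular $A$, the points $x_2,\dots,x_K$, the oracle noise and the internal randomness of the algorithm. The direction of any given nonzero query is then a function $u(y)$ of the signs alone.

Decompose $u(y)=A^\top\alpha(y)/\sqrt n+u_\perp(y)$, where $u_\perp(y)\in\ker A$. Then $\|\alpha(y)\|\le1+o(1)$, and

$$
\sqrt n\langle u(y),x\rangle=\langle\alpha(y),Ax\rangle+\sqrt n\langle u_\perp(y),x\rangle.
$$

Write $\vartheta=(\rho+2\beta')\sqrt m$, where $\beta'>0$.

Given $Ax$ and $y$, the component of $x$ in $\ker A$ is uniform on a sphere of radius at most $1$ in dimension $n-m$. So the second term exceeds $\beta'\sqrt m$ with probability $e^{-\Omega(m)}$.

For the first term, work on the event $\|Ax\|^2\le2m$. By (21), at the cost of a factor $e^{o(m)}$, we may replace $Ax$ by a standard Gaussian vector $z$. Given $y$, the variables $y_iz_i$ are then i.i.d. with density $2\varphi(s)\Phi(s/\sigma)$. They are sub-Gaussian with mean $\rho$. The conditional mean of $\langle\alpha(y),z\rangle$ is at most

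$$
\rho\|\alpha(y)\|_1\le(\rho+o(1))\sqrt m.
$$

So the first term exceeds $(\rho+\beta')\sqrt m$ with probability $e^{-\Omega(m)}$.

The event that $A$ is regular and $\|Ax\|^2\le2m$ has probability $1-o(1)$. We have shown that the probability that this event holds and a given query is a hit is at most $e^{-c_2m}$, for some $c_2=c_2(\sigma,\varepsilon)>0$.

**Step 5: Conclusion.** Take $c=\min\{c_1,c_2\}/3$. By a union bound, the run with $D'$ has no hit with probability $1-o(1)$. Couple the runs with $D$ and $D'$ one query at a time. By Step 3, the probability that they separate before a hit is at most $e^{(2c-c_1)m}+o(1)=o(1)$.

With probability $1-o(1)$, the true output is therefore not a hit, and

$$
\langle\widehat x,x\rangle\le\vartheta/\sqrt n=O(m^{-1/2}).
$$

By Markov's inequality over the draw of $R$, for large $m$ there is a fixed prior that satisfies both the conclusion of Step 2 and $\Pr(\mathrm d_{\mathrm S}(x,\widehat x)\le\frac12-\varepsilon)\le\varepsilon$. $\square$
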